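# Long Horizons Can Cause Outbreaks in Spectrally Constrained Epidemic MPC: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard spectral constraint has been proposed as a suppression certificate for Model Predictive Control (MPC) of network epidemics. We ask how far ahead such a controller can safely look. We study the networked SIQR model with constant transmission, sufficient isolation capacity, no rate limits, exact prediction, and globally optimal plans. As the initial prevalence $\delta$ tends to zero, the closed loop has a sharp threshold at the horizon $\theta^*\log(1/\delta)$, where $\theta^*\in(0,\infty]$ is given by a variational formula. Below it, infections decay at the design rate for all time. Above it, the controller infects a fraction of the population bounded away from zero, while satisfying the certificate at every instant. The threshold is infinite for a single region. On every strongly connected network of two or more regions, it is finite once the design rate is small enough, and the outbreak then passes herd immunity. Freezing the susceptible vector in the constraint restores decay for every horizon.

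## I. INTRODUCTION

Talaei, Olshevsky, White, and Paschalidis [1] control a network epidemic by minimizing the cost of isolation while holding the spectral abscissa of the infected subsystem at or below $-\alpha$. Their MPC approximates an infinite-horizon problem, which suggests using the longest affordable horizon. However, the constraint must be paid for even when prevalence is negligible, and under constant transmission it becomes cheaper only when people are infected. A far-sighted optimizer therefore has a reason to want an outbreak. The closed-loop bound in [1] does not exclude one, because its constant may grow exponentially with time.

Three lines of work bear on this issue. Switching among stable Metzler matrices can produce growth [2], [3]. For slow switching, Monmarché, Schreiber, and Strickler [4] express the first correction to the growth rate through overlaps of Perron vectors, a form of geometric phase [5]. In open-loop SIR control, Cianfanelli et al. [6] observe numerically a switch from suppression to mitigation as the horizon grows, and Freddi and Goreac [7] prove that infinite-horizon optima under an ICU cap reach herd immunity. In economic MPC, Grüne [8] derives near-optimal average performance from turnpike and controllability properties, and Melhani et al. [9] exhibit an epidemic turnpike numerically.

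These results do not determine what the controller of [1] does. The problems in [6], [7] allow the planner simply to let infections grow. The existence of a destabilizing signal does not mean that an optimizer selects it, and a receding-horizon law can fail to realize the benefit that its plans predict [10]. Moreover, depletion is irreversible, so the system is not locally controllable at its equilibria.

**Contributions.** Under the assumptions of Sec. II, we prove the following. **(i)** As the horizon grows, the closed loop depletes susceptibles as much as any feasible policy can, where depletion is measured by the remaining cost of the certificate (Theorem 1). **(ii)** For small seeds, the closed loop passes from decay to outbreak at a sharp logarithmic horizon. This horizon is finite exactly when some feasible periodic schedule amplifies infections (Theorem 2). **(iii)** Such schedules never exist for one region, and they exist on every larger network when $\alpha$ is small (Theorem 3). We also give a remedy, and an example with the design parameters of [1].

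**Organization.** Sec. II states the control problem and basic estimates. Sec. III proves the main results. Sec. IV gives the example, and Sec. V concludes.

## II. PROBLEM FORMULATION AND BASIC ESTIMATES

### A. Networked SIQR Dynamics

There are $n$ regions. The state $x=(s,y,k)$ collects the susceptible, infected, and isolated proportions, with $y=(x^{\mathrm a},x^{\mathrm s})$ split into asymptomatic and symptomatic parts. The isolation rates are $q=(q^{\mathrm a},q^{\mathrm s})\in[0,B]^{2n}$. Following [1],

$$
\dot s=-\operatorname{diag}(s)A(\beta^{\mathrm a}x^{\mathrm a}+\beta^{\mathrm s}x^{\mathrm s}),\qquad \dot y=M(s,q)y,\qquad \dot k_i=q_i^{\mathrm a}x_i^{\mathrm a}+q_i^{\mathrm s}x_i^{\mathrm s}-r^{\mathrm q}k_i, \tag{1}
$$

$$
M(s,q)=\begin{pmatrix}\beta^{\mathrm a}\operatorname{diag}(s)A-(\epsilon+r^{\mathrm a})I&\beta^{\mathrm s}\operatorname{diag}(s)A\\ \epsilon I&-r^{\mathrm s}I\end{pmatrix}-\operatorname{diag}(q). \tag{2}
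$$

**Notation & Parameters.** We write $|\cdot|$ for the $\ell_1$ norm, $z=(y,k)$, and $d(x)=|\mathbf 1-s|$ for cumulative infections. The spectral abscissa of $M(s,q)$ is $\lambda(s,q)$, and $\lambda_0=\lambda(\mathbf 1,0)$. Herd immunity means $\lambda(s,0)<0$. The state space $\mathcal X$ consists of the states reachable from nonnegative states with $s_i\ge 1/2$ and $s_i+x_i^{\mathrm a}+x_i^{\mathrm s}+k_i\le1$ for all $i$. The letter $C$ denotes positive constants that may change between occurrences. They never depend on the horizon, the state, or time.

**Assumption 1.** The matrix $A=[a_{ij}]\ge0$ is nonzero and irreducible. The disease rates are positive constants. The design rate $\alpha>0$ satisfies $0<\lambda_0<B-\alpha$.

### B. Finite-Horizon MPC Formulation

Inputs are constant on sampling intervals of length $\Delta t$. Subscripts on $x,s,y,k,z,q$ now denote sampling times, except where regions are explicitly indexed. Define

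$$
Q(s)=\{q\in[0,B]^{2n}:\lambda(s,q)\le-\alpha\},\qquad g(q)=\frac{\rho\,\Delta t}{2}\sum_{i=1}^n w_i\big((q_i^{\mathrm a})^2+(q_i^{\mathrm s})^2\big),
$$

with $\rho,w_i>0$. A trajectory is *certified* if $q_j\in Q(s_j)$ for all $j$. The set $Q(s)$ grows as $s$ decreases, so the certificate then holds between samples too. The MPC problem is

$$
V_H(x)=\min\Big\{\sum_{j=0}^{H-1}\big(g(q_j)+\Delta t\,w^\top k_j\big)+V_f(x_H)\ :\ x_0=x,\ q_j\in Q(s_j)\Big\}. \tag{3}
$$

Under Assumption 1, the terminal set of [1] with $\beta_{\max}=\beta$ contains every state, so we omit it. The input $B\mathbf 1$ is always feasible, and the minimum exists by compactness.

**Assumption 2.** Prediction is exact, and the controller applies the first input of a global minimizer of (3), with ties broken arbitrarily. The terminal cost is continuous and satisfies $0\le V_f(x)\le C|z|$.

The terminal cost used in the simulations of [1] satisfies this bound.

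### C. Structural Properties

We have $|z|\le d\le n$ and $\frac{d}{dt}(d-|z|)=r^{\mathrm a}|x^{\mathrm a}|+r^{\mathrm s}|x^{\mathrm s}|+r^{\mathrm q}|k|$. Hence $\int_0^T|z|\,dt\le Cd(x(T))$. Since also $\frac{d}{dt}|z|\ge-C|z|$, every trajectory satisfies

$$
\sum_{j\le N}|z_j|\le C\,d(x_N)\le C. \tag{4}
$$

So the state costs in (3) total at most $C$. Because $\dot s_i\ge -C|y|s_i$, there is also an $\underline s>0$ with $s\ge\underline s\mathbf 1$ on $\mathcal X$. All susceptible vectors below lie in $[\underline s,1]^n$.

The sampled dynamics have the form

$$
y_{j+1}=\Phi(s_j,y_j,q_j)\,y_j,\qquad s_{j+1}=s_j-\Gamma(s_j,y_j,q_j)\,y_j, \tag{5}
$$

where $\Phi$ and $\Gamma$ are smooth and $\Phi(s,0,q)=e^{\Delta tM(s,q)}$. Moreover,

$$
|s_{j+1}-s_j|\le C|y_j|,\qquad d(x_{j+1})\le Cd(x_j),\qquad |k_{j+1}|\le e^{-r^{\mathrm q}\Delta t}|k_j|+C|y_j|. \tag{6}
$$

The matrix $M$ is irreducible and Metzler, so $\Phi$ is entrywise positive. Compactness gives the following facts.

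- **(P1)** The logarithms of the entries of $\Phi$ are bounded and Lipschitz. The same holds for the normalized left Perron vector of $M(s,q)$, and $\lambda$ is Lipschitz.
- **(P2)** Let $\Pi$ be a product of $N\ge1$ values of $\Phi$. Its entries are within a factor $C$ of each other, as one sees by bounding its first and last factors. They are therefore within a factor $C$ of its spectral radius.
- **(P3)** If $y,y'\ge0$ and $|\Pi y|=|\Pi y'|>0$, then $\max_i|\log((\Pi y)_i/(\Pi y')_i)|\le Ce^{-N/C}$. This follows from Birkhoff's theorem [11]: matrices with entries in $[1/C,C]$ contract Hilbert's projective metric by a uniform factor less than one.
- **(P4)** Let $q\in Q(s')$, and let $v$ be the left Perron vector of $M(s',q)$. While $q$ is applied and $s\le s'$, we have $\frac{d}{dt}v^\top y\le-\alpha v^\top y$. This is the per-step estimate of [1].

### D. The Cost of the Certificate

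The spectral abscissa of a Metzler matrix is convex in its diagonal [12], so $Q(s)$ is convex. Let $q^\circ(s)$ minimize $g$ on $Q(s)$, and put

$$
c(s)=g(q^\circ(s)),\qquad c_0=c(\mathbf 1)>0.
$$

The function $c$ is nondecreasing in $s$, so it is nonincreasing along trajectories.

**Lemma 1.** Under Assumptions 1 and 2:

(a) For $q\in Q(s)$ and any $s'$, there is $q'\in Q(s')$ with $|q'-q|\le C|s'-s|$. The function $c$ is Lipschitz, and $c(s)<c_0$ for $s\ne\mathbf 1$.

(b) For $q\in Q(s)$, we have $|q-q^\circ(s)|^2\le C(g(q)-c(s))$.

(c) Holding $q^\circ(s)$ from $x$ is certified and costs at most $Hc(s)+C|z|$.

*Proof.* (a) Take $q'=(1-\tau)q+\tau B\mathbf 1$. Convexity gives
$$
\lambda(s',q')+\alpha\le(1-\tau)C|s'-s|-\tau(B-\lambda_0-\alpha),
$$
which is nonpositive for some $\tau\le\min\{1,C|s'-s|\}$. The Lipschitz property follows. If $s\neq\mathbf 1$, irreducibility gives $\lambda(s,q^\circ(\mathbf 1))<-\alpha$, so $q^\circ(\mathbf 1)$ can be scaled down within $Q(s)$.

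(b) This is strong convexity of $g$ on $Q(s)$.

(c) By (P4) and (6), $\sum_j|z_j|\le C|z|$ along this trajectory. ∎

The *excess effort* of a certified trajectory is $e_j=g(q_j)-c(s_j)\ge0$. The next lemma is a slow-variation estimate in the spirit of [13], with the variation controlled by excess effort. Put $\gamma=\alpha\Delta t/2$.

**Lemma 2 (Growth requires excess effort).** There is $C_1>0$ such that every certified trajectory satisfies, for $i\le j$,

$$
|y_j|\le C|y_i|\exp\Big(-2\gamma(j-i)+C\sum_{l=i}^{j-1}\sqrt{e_l+|y_l|}\Big), \tag{7}
$$

$$
|y_j|\le C|y_i|\exp\Big(-\gamma(j-i)+C_1\sum_{l=i}^{j-1}e_l\Big). \tag{8}
$$

*Proof.* Both $q_l$ and $q_{l+1}$ lie in $Q(s_{l+1})$. By (6) and Lemma 1(a), $g(q_l)-c(s_{l+1})\le e_l+C|y_l|$. Lemma 1(b) then gives
$$
|q_{l+1}-q_l|+|s_{l+1}-s_l|\le C\sqrt{e_l+|y_l|}+C\sqrt{e_{l+1}}=:\Delta_l.
$$
Let $v_l$ be the normalized left Perron vector of $M(s_l,q_l)$. By (P1), $v_{l+1}\le e^{C\Delta_l}v_l$, and by (P4), $v_l^\top y_{l+1}\le e^{-2\gamma}v_l^\top y_l$. Chaining these inequalities from $v_i^\top y_i$ to $v_{j-1}^\top y_j$ proves (7). For (8), use $C\sqrt u\le\gamma+C^2u/(4\gamma)$ and (4). ∎

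## III. THEORETICAL RESULTS

Assumptions 1 and 2 hold throughout. We first show that the closed loop realizes the savings its plans predict. We then find the horizon at which an outbreak becomes profitable, and finally identify networks on which one is feasible.

### A. Long Horizons Maximize Depletion

**Lemma 3 (Optimal plans end with few infections).** Every optimal plan in (3) satisfies $|z_H|\le Ce^{-H/C}$.

*Proof.* Tails of optimal plans are optimal. Comparison with Lemma 1(c) gives

$$
\sum_{l=i}^{H-1}e_l\le\sum_{l=i}^{H-1}\big(c(s_i)-c(s_l)\big)+C|z_i|,\qquad 0\le i<H. \tag{9}
$$

Let $\bar c_p$ be the mean of $c(s_l)$ over $H-p\le l<H$. Set $\varepsilon=\gamma/(4C_1)$ and $\nu=e^{-1-c_0/\varepsilon}$. We claim that some integer $p\in(\nu H,H]$ has $c(s_{H-p})-\bar c_p\le\varepsilon$.

If $\nu H<1$, take $p=1$. Otherwise, use the identity $(p-1)(\bar c_p-\bar c_{p-1})=c(s_{H-p})-\bar c_p$. Failure of the claim would give
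$$
c_0\ge\varepsilon\sum_{\nu H<p\le H}\frac1{p-1}\ge\varepsilon\log\frac1\nu>c_0.
$$

For this $p$, (9) bounds the excess effort of the last $p$ steps by $\varepsilon p+C$. By (8), $|y_j|\le Ce^{-\gamma p/4}$ for $H-p/2\le j\le H$. The bound on $k_H$ follows from (6). ∎

**Theorem 1 (Maximal depletion).** There is $C_2>0$ with the following property. For all $x_0\in\mathcal X$, $H\ge1$, and $\eta\ge C_2e^{-H/C_2}$, the closed loop satisfies

$$
c(s_m)\le V_H(x_0)/H+\eta\qquad\text{for some }m\le2V_H(x_0)/\eta. \tag{10}
$$

Consequently, for fixed $x_0$, its final susceptible vector $s^H_\infty$ satisfies
$$
\lim_{H\to\infty}c(s_\infty^H)=\inf\{c(s_\infty):\text{certified trajectories from }x_0\}.
$$

*Proof.* Let the plan computed at $x_m$ end at $\hat x_H$. Each of its stages costs at least $c(\hat s_H)$, so $c(\hat s_H)\le V_H(x_m)/H$. Drop the first input, which costs at least $c(s_m)$, and append $q^\circ(\hat s_H)$. Lemma 3 bounds the new state costs, so

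$$
V_H(x_{m+1})\le V_H(x_m)-c(s_m)+V_H(x_m)/H+Ce^{-H/C}. \tag{11}
$$

Choose $C_2$ so that the last term is at most $\eta/2$. As long as $c(s_m)>V_H(x_0)/H+\eta$, induction shows that $V_H$ falls by at least $\eta/2$ per step. Since $V_H\ge0$, this proves (10).

Now follow any certified trajectory for $N$ steps and then hold $q^\circ(s_N)$. This shows that $\limsup_H V_H(x_0)/H\le c(s_N)$. Let $N\to\infty$ and apply (10). The reverse inequality holds because the closed loop is itself certified. ∎

**Remark 1.** For one region, $c$ is strictly increasing wherever it is positive. If the infimum above is positive, the final epidemic size under MPC therefore tends to the *supremum* over all certified policies.

### B. Amplifying Schedules

A *seed of size $\delta$* is a state with $|y|=\delta$, $k=0$, and $s=\mathbf 1-x^{\mathrm a}-x^{\mathrm s}$. A *schedule* is a finite sequence $\omega=(q_0,\dots,q_{N-1})$ in $Q(\mathbf 1)$. Repeating it is certified from every state. Its multiplier $\mu(\omega)$ is the spectral radius of
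$$
e^{\Delta tM(\mathbf 1,q_{N-1})}\cdots e^{\Delta tM(\mathbf 1,q_0)}.
$$
We call $\omega$ *amplifying* if $\mu(\omega)>1$.

**Lemma 4 (Amplification).** Let $\omega$ have length $N$ and $\mu(\omega)\ge\underline\mu>1$, and let $0<\xi<N^{-1}\log\underline\mu$. There are $K,h_0>0$ such that the following hold when $\omega$ is repeated.

(a) If $i\le j$ and $d(x_j)\le1/K$, then $|y_j|\ge K^{-1}e^{\xi(j-i)}|y_i|$.

(b) If $y_0\ne0$ and $d(x_0)\le h\le h_0$, the first time $\tau$ with $|y_\tau|\ge h$ satisfies $\tau\le\xi^{-1}\log(1/|y_0|)+K$ and $d(x_\tau)\le Kh$.

The constants depend on $\omega$ and $\alpha$ only through $N,\underline\mu,\xi$.

*Proof.* By (P1), $\Phi(s_l,y_l,q_l)\ge e^{-Cd(x_l)}\Phi(\mathbf 1,0,q_l)$. Part (a) follows by applying (P2) to the completed periods and (P1) to the remaining steps.

For (b), suppose that $j<\tau$ and $d(x_j)\le1/K$. By (a), $\sum_{i\le j}|y_i|=O(|y_j|)=O(h)$, uniformly in $j$. Thus $d(x_{j+1})=O(h)$, which is at most $1/K$ if $h_0$ is small. By induction this holds up to time $\tau$, and (a) with $i=0$ bounds $\tau$. Finally, enlarge $K$. ∎

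Let $c_*$ be the lowest certificate cost reachable from a vanishing epidemic in logarithmic time. Precisely, $c_*$ is the infimum of $\liminf c(s_N)$ over all sequences of certified trajectories $(x_0,\dots,x_N)$ along which
$$
0<d(x_0)\to0,\qquad N=O\big(\log(1/d(x_0))\big).
$$
If an amplifying schedule exists, Lemmas 1(a) and 4(b) give
$$
c_*\le\max\{c(s):|\mathbf 1-s|\ge h_0\}<c_0.
$$
The definition of $c_*$ allows favorable initial states. We next show that every small epidemic can be steered to nearly the same level.

**Lemma 5 (Joining a trajectory).** Suppose that an amplifying schedule exists. For each $\eta>0$ there are $\sigma_\eta,C_\eta>0$ with the following property. From every state with $d(x)\le\sigma_\eta$ and $y\ne0$, some certified trajectory reaches $c(s)\le c_*+\eta$ within $C_\eta\log(1/|y|)$ steps.

*Proof.* Fix $\omega$ and $\xi$ as in Lemma 4. Constants in this proof may depend on them. We may assume $\eta<c_0-c_*$.

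By the definition of $c_*$, there are a constant $\Theta$ and certified reference trajectories $(x_j,q_j)$, prolonged if necessary, such that $\ell=\log(1/d(x_0))$ is arbitrarily large and
$$
c(s_N)\le c_*+\eta/2,\qquad N=\lceil\Theta\ell\rceil.
$$
For large $\ell$ the vector $s$ must change along the reference, so $h=|y_0|$ lies in $(0,e^{-\ell}]$. Put $p=\lceil\ell^{2/3}\rceil$, and let $\Pi$ be the product of the first $p$ matrices $\Phi$ of the reference. We show that $\sigma_\eta=h$ works when $\ell$ is large.

*Step 1 (Amplitude).* From the given state, repeat $\omega$ until prevalence reaches $h$. At that time $d\le Kh$. Consider two continuations of $J$ steps. Continuing $\omega$ multiplies prevalence by at least $K^{-1}e^{\xi J}$. Applying $B\mathbf 1$ multiplies it by at most $Ce^{-2\gamma J}$. Under any inputs, $d\le C^JKh$ during these steps, so Lemma 4(a) applies for large $\ell$.

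By (P2), $|\Pi y'|/|\Pi y_0|$ is within a factor $C$ of $|y'|/h$ for all $y'\ge0$. So for a suitable $J$ independent of $\ell$, this ratio ends above one in the first continuation and below one in the second. Convex combinations of the two input sequences remain in $Q(\mathbf 1)$. By continuity, one of them ends at a state $\tilde x_0$ with
$$
|\Pi\tilde y_0|=|\Pi y_0|,\qquad d(\tilde x_0)\le Ch.
$$

*Step 2 (Direction).* Let $b_j=|\tilde s_j-s_j|$ and, for $j\ge1$, let $a_j=\max_i|\log((\tilde y_j)_i/(y_j)_i)|$. From $\tilde x_0$, use Lemma 1(a) to apply inputs $\tilde q_j\in Q(\tilde s_j)$ with $|\tilde q_j-q_j|\le Cb_j$.

For $j\le p$, both trajectories have $d\le C^{p+1}e^{-\ell}\le e^{-\ell/2}$. By (P1), their transition products agree entrywise up to a factor $\exp(Cpe^{-\ell/2})$. Hence (P3) gives $a_p+b_p\le Ce^{-p/C}$.

*Step 3 (Tracking).* While $a_j\le1$, we have $|\tilde y_j-y_j|\le2a_j|y_j|$. Thus (5) and (P1) give
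$$
a_{j+1}\le a_j+Cb_j+C|y_j|a_j,\qquad b_{j+1}\le b_j+C|y_j|(a_j+b_j).
$$
The weighted error $u_j=a_j+\sqrt N\,b_j$ therefore satisfies
$$
u_{j+1}\le\big(1+C/\sqrt N+C\sqrt N\,|y_j|\big)u_j.
$$
By (4), $u_j\le C\sqrt N\exp(C\sqrt N-p/C)$ for $p\le j\le N$. This bound tends to zero as $\ell\to\infty$, which also justifies $a_j\le1$ by induction.

Fix a reference with $\ell$ so large that $c(\tilde s_N)\le c_*+\eta$. The total number of steps is at most $\xi^{-1}\log(1/|y|)+K+J+N$, which has the required form. ∎

### C. The Horizon Threshold

If no schedule is amplifying, set $\theta^*=\infty$. Otherwise define

$$
\kappa=\inf_{\omega\ \text{amplifying}}\frac{\sum_{j}\big(g(q_j)-c_*\big)}{\log\mu(\omega)},\qquad\theta^*=\frac{\kappa}{c_0-c_*}. \tag{12}
$$

A schedule of length $N$ has $g(q_j)\ge c_0$ and $\mu(\omega)\le e^{N\lambda_0\Delta t}$. Hence $\theta^*\ge1/(\lambda_0\Delta t)$.

**Theorem 2 (Sharp threshold).** Start the closed loop from any seed of size $\delta$, and put $L=\log(1/\delta)$.

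(a) Let $0<\theta<\theta^*$. For all sufficiently small $\delta$ and all $H\le\theta L$,
$$
|y(t)|\le C\delta e^{-\alpha t}\qquad\text{for all }t\ge0.
$$

(b) Let $\theta>\theta^*$ and $\eta>0$. For all sufficiently small $\delta$ and all $H\ge\theta L$,
$$
c(s_\infty)\le c_*+\eta.
$$

Thus cumulative infections are at most $C\delta$ in case (a), and at least $(c_0-c_*-\eta)/C$ in case (b).

*Proof of (a).* Fix $\theta'\in(\theta,\theta^*)$. For a state $x$ with $d(x)>0$, write $\ell=\log(1/d(x))$.

*Step 1 (No planned outbreak).* We claim that if $\ell$ is large and $H\le\theta'\ell$, then every optimal plan from $x$ has $|y_j|<\ell^{-3}$ for all $j\le H$.

Suppose this fails along a sequence with $\ell\to\infty$. Let $N$ be the first index with $|y_N|\ge\ell^{-3}$. By (6), $d(x_j)=O(\ell^{-2})$ for $j\le N$. Lemma 1(a) gives a schedule $\omega'$ whose inputs are within $O(\ell^{-2})$ of $q_0,\dots,q_{N-1}$. By (P1) and (P2),
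$$
\ell^{-3}\le|y_N|\le Ce^{O(N/\ell^{2})}\mu(\omega')e^{-\ell}.
$$
Hence $\log\mu(\omega')\ge\ell-o(\ell)$. If $\theta^*=\infty$, this is already a contradiction.

Otherwise (12) gives $\sum_{j<N}(g(q_j)-c_*)\ge\kappa\ell-o(\ell)$. For the remaining stages, the definition of $c_*$ gives $g(q_j)\ge c(s_H)\ge c_*-o(1)$. With Lemma 1(c),
$$
Hc_*+\kappa\ell-o(\ell)\le V_H(x)\le Hc_0+C.
$$
This forces $\kappa\le\theta'(c_0-c_*)$, contradicting $\theta'<\theta^*$.

*Step 2 (Small excess effort).* For such a plan, (9) and (6) give
$$
\sum_{l<H}e_l\le CH\sum_{l<H}|y_l|+C|z_0|.
$$
By Step 1, the right side is at most one for large $\ell$. Then (8) gives $\sum_l|y_l|\le C|y_0|$. Substituting this back, the applied input satisfies $e_0\le CH|z_0|$.

*Step 3 (Closed loop).* Indices now refer to the closed loop. We show by induction that $d(x_m)\le\delta L$. If this holds at time $m$, then Step 2 applies at all times up to $m$, because $\theta L\le\theta'(L-\log L)$ for small $\delta$. By (4),
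$$
\sum_{l\le m}e_l\le CH\delta L\le1.
$$
So (8) gives $|y_l|\le C\delta e^{-\gamma l}$ for $l\le m+1$. Hence $d(x_{m+1})\le C\delta\le\delta L$, which closes the induction.

By (6), $|z_m|\le C\delta e^{-m/C}$, so $e_m\le CH\delta e^{-m/C}\le e^{-m/C}$. The sum in (7) is therefore bounded by $C$. This proves (a) at the sampling times, and (P4) covers the times between them. ∎

*Proof of (b).* Here $O(\cdot)$ may depend on $\eta$ and $\theta$. Choose an amplifying schedule of length $N$, and $\xi$ as in Lemma 4, with
$$
\sum_j(g(q_j)-c_*)\le(\kappa+\eta)N\xi.
$$
Fix $h\le h_0$ with $Kh\le\sigma_\eta$. From the seed, repeat the schedule until $|y|\ge h$. Then use Lemma 5, which takes $O(1)$ steps, and hold $q^\circ$ afterwards. The terms $g(q_j)-c_*$ of the first phase are positive, so truncating this policy at any $H$ gives
$$
V_H(x_0)\le(c_*+\eta)H+(\kappa+\eta)L+O(1).
$$
Since $\kappa/\theta<c_0-c_*$, we may assume $\eta$ is so small that $V_H(x_0)\le(c_0-2\eta)H$ for small $\delta$.

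By Theorem 1, the closed loop has $c(s_{m_1})\le c_0-\eta$ at some time $m_1=O(H)$. Thus $d(x_{m_1})\ge\eta/C$. On the other hand, $O(H)$ steps with prevalence below $H^{-2}$ add only $O(1/H)$ to $d$. So there is a first time $m<m_1$ with $|y_m|\ge H^{-2}$, and it satisfies
$$
d(x_m)\le\delta+O(1/H)\le\sigma_\eta.
$$
Lemma 5 now gives $V_H(x_m)\le(c_*+\eta)H+O(\log H)$. Applying Theorem 1 again, from $x_m$, yields $c(s_\infty)\le c_*+3\eta$ for small $\delta$. As $\eta$ is arbitrarily small, (b) follows. ∎

**Remark 2 (Cost weights).** The constant $\theta^*$ does not depend on $\rho$ or $V_f$. The state costs of an entire epidemic are bounded, whereas the saving in effort grows linearly in $H$. Retuning $\rho$ affects how small $\delta$ must be, but leaves $\theta^*$ unchanged.

### D. Networks with a Finite Threshold

**Theorem 3 (One region versus several).**

(a) If $n=1$, then $\theta^*=\infty$.

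(b) Let $n\ge2$. There is $\alpha_0>0$, depending only on $A$, the disease rates, $B$, and $\Delta t$, such that $\theta^*<\infty$ and $c_*=0$ whenever $0<\alpha\le\alpha_0$. For such $\alpha$, any $\theta>\theta^*$, and all sufficiently small seeds, every closed loop with $H\ge\theta\log(1/\delta)$ reaches herd immunity.

*Proof.* (a) One diagonal similarity symmetrizes all the $2\times2$ matrices $M(\mathbf 1,q)$. In the corresponding Euclidean norm, each factor of a schedule has norm at most $e^{-\alpha\Delta t}$.

(b) *Step 1 (Perron vectors on the critical surface).* The matrix $M(\mathbf 1,\lambda_0\mathbf 1)$ has spectral abscissa zero. Conjugating it by the diagonal matrix of its right Perron vector gives an irreducible Markov generator $G$. Let $\pi$ be its stationary distribution, $\langle\cdot,\cdot\rangle$ the $\pi$-weighted inner product, and $^*$ the corresponding adjoint.

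For $u\in\mathbb R^{2n}$ near $\mathbf 1$, with division taken componentwise, put
$$
q(u)=\lambda_0\mathbf 1+\frac{Gu}{u}\in(0,B)^{2n},\qquad G_u=G-\operatorname{diag}\Big(\frac{Gu}{u}\Big).
$$
The same conjugation takes $M(\mathbf 1,q(u))$ to $G_u$. Since $G_uu=0$, we have $\lambda(\mathbf 1,q(u))=0$.

Define $v(u)>0$ by $G_u^*v(u)=0$ and $\langle v(u),u\rangle=1$. This map is smooth and $v(\mathbf 1)=\mathbf 1$. Its derivative $T$ at $\mathbf 1$ satisfies
$$
G^*Tf=Gf,\qquad\langle Tf,\mathbf 1\rangle=-\langle f,\mathbf 1\rangle.
$$
In particular, $T$ preserves $\mathbf 1^\perp$.

We claim that $T$ is not self-adjoint. Otherwise $\mathbf 1^\perp$ has a basis of real eigenvectors, $Tf=\tau f$. For each of them,
$$
\tau\langle f,Gf\rangle=\langle f,Gf\rangle=-\tfrac12\sum_{i\ne j}\pi_iG_{ij}(f_i-f_j)^2<0,
$$
so $\tau=1$. Then $G^*=G$, and the zero pattern of $M$ is symmetric. But $a_{ij}>0$ for some regions $i\ne j$. By (2), the $(x_i^{\mathrm a},x_j^{\mathrm s})$ entry of $M$ is then positive, while the transposed entry is zero. This proves the claim.

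*Step 2 (An amplifying loop).* By Step 1, the one-form $\langle v(u),du\rangle$ is not closed at $\mathbf 1$. Stokes' theorem gives a small smooth loop on which its integral is negative. For a sufficiently fine cyclic partition $(u^j)$ of the loop,
$$
\sum_j\log\langle v(u^{j+1}),u^j\rangle=\sum_j\log\big(1-\langle v(u^{j+1}),u^{j+1}-u^j\rangle\big)>0.
$$
This sum is the slow-switching correction of [4].

As $t\to\infty$, $e^{tG_u}f\to\langle v(u),f\rangle u$. So holding each $q(u^j)$ for many sampling intervals gives a multiplier close to $\prod_j\langle v(u^{j+1}),u^j\rangle>1$. Fix such a sequence, of total length $N$, and add $\alpha\mathbf 1$ to every input. For small $\alpha$ the new inputs lie in $Q(\mathbf 1)$, and the multiplier changes by the factor $e^{-\alpha N\Delta t}$. We obtain an amplifying schedule for which the constants of Lemma 4 do not depend on $\alpha$.

*Step 3 (Reaching herd immunity).* From a small seed, use this schedule to reach $|y|\ge h_0$ in $O(\log(1/\delta))$ steps, and restart the clock. Then apply $q_j=(\lambda(s_j,0)+\alpha)\mathbf 1$ as long as it is positive. This input is certified, with $\lambda(s_j,q_j)=-\alpha$.

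Let $v_j$ be the normalized left Perron vector of $M(s_j,0)$. By (P1) and (6),
$$
v_{j+1}^\top y_{j+1}\ge e^{-\alpha\Delta t-C|y_j|}\,v_j^\top y_j.
$$
By (4), $|y_j|\ge C^{-1}h_0e^{-\alpha j\Delta t}$. None of these constants depends on $\alpha$.

If the rule lasts $N'$ steps and $\alpha N'\Delta t\le1$, summing and using (4) gives $N'h_0\le C$. Choose $N'>C/h_0$, and then $\alpha_0\le1/(N'\Delta t)$. The rule must stop within $N'$ steps, at a state with $\lambda(s,0)\le-\alpha$. There $c(s)=0$, so $c_*=0$.

Finally, every $s$ satisfies $\lambda(s,0)\le-\alpha+|q^\circ(s)|\le-\alpha+C\sqrt{c(s)}$. Theorem 2(b) with small $\eta$ therefore gives $\lambda(s_\infty,0)<0$. ∎

**Corollary 1 (Infinite horizon).** In the setting of Theorem 3(b), the infinite-horizon problem of [1] has a finite value from every sufficiently small seed. Every feasible policy of finite cost reaches herd immunity.

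*Proof.* That problem minimizes $\int_0^\infty(w^\top k+g(q)/\Delta t)\,dt$ subject to $q(t)\in Q(s(t))$. The policy in Step 3, followed by $q=0$, has finite cost. Conversely, finite cost forces $q(t)\to0$ along a sequence of times tending to infinity. Hence $\lambda(s_\infty,0)\le-\alpha$. ∎

### E. Decay for Every Horizon

The incentive for an outbreak disappears if plans receive no credit for future depletion. This can be arranged within the robust scheme of [1], by taking the measured susceptible vector as the envelope at every stage.

**Proposition 1.** At time $m$, replace the constraints $q_j\in Q(s_j)$ in (3) by $q_j\in Q(s(m\Delta t))$ for all $j$. Then, for every $H\ge1$ and every initial state in $\mathcal X$, the closed loop satisfies $|y(t)|\le Ce^{-\alpha t}|y(0)|$ for all $t\ge0$.

*Proof.* Every stage now costs at least $c(s_m)$, and holding $q^\circ(s_m)$ remains feasible. By Lemma 1(c), the applied input has $e_m\le C|z_m|$. So $\sum_me_m\le C$ by (4). By (8) and (6), $|z_m|\le Ce^{-m/C}$. The sum in (7) is therefore bounded by $C$, and (P4) completes the proof. ∎

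## IV. NUMERICAL EXAMPLE

### A. Setup

Theorem 3 requires a small design rate. The following example, which can be checked by hand, has a finite threshold at the values used in [1]:
$$
r^{\mathrm a}=r^{\mathrm s}=0.2,\quad\epsilon=0.32,\quad\beta^{\mathrm a}=0.67\beta^{\mathrm s},\quad\alpha=0.023,\quad B=2,\quad\Delta t=7.
$$
We choose $\beta^{\mathrm s}=0.58$ and a directed ring of five regions, with $a_{i+1,i}=1$ and indices taken modulo five. Column sums give $0.18<\lambda_0\le0.38$, so Assumption 1 holds.

In week $m$, set $q_i^{\mathrm a}=q_i^{\mathrm s}=q_i$, where $q_i=0$ in regions $m,m+1,m+2$ and $q_i=2$ in the other two.

### B. Verification

**The schedule is certified.** Define
$$
R(q)=\frac{\beta^{\mathrm a}+0.32\,\beta^{\mathrm s}/(0.177+q)}{0.497+q}.
$$
Then $R(0)<2.9$ and $R(2)<0.19$, so $\prod_iR(q_i)<0.89$. Hence there are $f_i>0$ with $R(q_{i-1})f_{i-1}\le f_i$ for all $i$. Set
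$$
u_i^{\mathrm a}=\frac{f_i}{0.497+q_i},\qquad u_i^{\mathrm s}=\frac{0.32\,u_i^{\mathrm a}}{0.177+q_i}.
$$
This positive vector satisfies $M(\mathbf 1,q)u\le-\alpha u$, so $q\in Q(\mathbf 1)$.

**The schedule is amplifying.** Let $I_i=x_i^{\mathrm a}+x_i^{\mathrm s}$. At $s=\mathbf 1$, a region without isolation satisfies $\dot I_i\ge\beta^{\mathrm a}I_{i-1}-0.2I_i$. With $b=7\beta^{\mathrm a}=2.7202$, integration over week $m$ gives
$$
\begin{pmatrix}I_{m+1}\\I_{m+2}\end{pmatrix}_{\text{end}}\ge e^{-1.4}\begin{pmatrix}b&1\\b^2/2&b\end{pmatrix}\begin{pmatrix}I_m\\I_{m+1}\end{pmatrix}_{\text{start}}.
$$
The Perron root of this map is $e^{-1.4}b(1+2^{-1/2})>1.14$. Hence $\mu(\omega)>1.14^5>1.9$.

The design rate corresponds to a weekly fall of about 15%, yet the linearized epidemic has long-run growth of at least 14% per week. By Theorem 2(b), MPC with a sufficiently long logarithmic horizon turns every sufficiently small seed on this ring into an outbreak.

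## V. CONCLUSIONS

Under constant transmission and exact global optimization, the prediction horizon can decide whether spectrally constrained MPC suppresses a small epidemic. An outbreak requires an investment of about $\kappa\log(1/\delta)$ and saves about $(c_0-c_*)H$, and the closed loop changes behavior where the two balance. This is consistent with the theorems of [1]. It shows, however, that when an amplifying schedule exists, their closed-loop decay bound cannot be made uniform in both the horizon and the initial state. Freezing the susceptible vector in the constraint gives such a bound.

**Limitations & future work.** The threshold is asymptotic in $\delta$, and we have not evaluated $\theta^*$ numerically. The rate $\alpha_0$ in Theorem 3 may be very small. We do not know whether the Massachusetts network has an amplifying schedule at $\alpha=0.023$, and we make no claim that the seven-week horizon in [1] is unsafe. Local solvers, rate limits, time-varying transmission, and rules that stop control at elimination are outside the analysis. An efficient test for the existence of an amplifying schedule would be a useful next step.
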